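\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}

\title{Storage Cost Minimization with Arbitrary Node Costs and Helper-Dependent Repair Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
A file is stored on $n$ nodes so that any $k$ of them recover it and any $d$ of them can functionally repair a failed node. Yu, Shum and Sung reduced the minimization of storage cost to a small linear program when there are two types of nodes and all helpers send the same amount. We remove both restrictions. When every node has its own cost, storage size and helper bandwidth, the feasible region is described by $O(nk^2)$ linear inequalities with auxiliary variables, and the capacity can be computed in $O(nk\log n)$ operations. The latter answers a question of Ernvall, El Rouayheb, Hollanti and Poor. We solve the linear program explicitly when the helper bandwidths are equal, and also when $d=k$. If the bandwidth may depend on the newcomer as well as on the helper, the problem is NP-hard.
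\end{abstract}

\section{Introduction}
A distributed storage system protects a file by encoding it over $n$ nodes, any $k$ of which suffice for recovery. Since nodes fail, the redundancy has to be renewed: a newcomer replaces each failed node, using data downloaded from $d$ surviving nodes called helpers. Dimakis et al.~\cite{DGWWR} determined, by a min-cut argument, the tradeoff between storage and repair-bandwidth when all nodes are alike and the repair is functional. Wu~\cite{Wu} showed that this tradeoff is attained over a finite field whose size does not grow with the number of repairs.

Real nodes differ in price and in connectivity. Akhlaghi et al.~\cite{AKG} considered two classes of download cost, and systems with racks or clusters are analyzed in, for example, \cite{PGYP,WWLS}. Our starting point is the work of Yu, Shum and Sung~\cite{YSS11}, in which there are two storage prices and every helper sends the same amount~$\beta$. Their main result \cite[Thm.~2]{YSS11} turns the minimization of storage cost into a linear program (LP) with $2(k+1)$ constraints. They solve it when each type has at least $k$ nodes, and they mention, without giving them, explicit formulae for two types and an extension to more prices.

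Ernvall et al.~\cite{EEHP} let node $i$ store $\alpha_i$ units and send $\beta_i$ units whenever it is a helper. They express the capacity as a minimum over all ordered $k$-tuples of nodes, derive bounds that are easier to evaluate, and leave the efficient computation of the capacity as an open problem. Yu, Shum and Sung~\cite{YSS15} later formulated the tradeoff between storage cost and repair cost as a bi-objective LP. They give a tight min-cut bound in general, and polynomial-time solutions for some special systems. Benerjee and Gupta~\cite{BG} extended the formulation to flexible reconstruction and repair sets, again with a minimum over sequences of nodes. To our knowledge, no polynomial-time method was known for the capacity or for the minimum cost with general $\alpha_i$ and~$\beta_i$.

In this paper we give such methods. For all $n>d\ge k$, we reduce the min-cut constraints to $k+1$ assignment problems. This yields the capacity in $O(nk\log n)$ operations (Theorem~\ref{thm:cap}), and our main result, an LP with $O(nk^2)$ constraints in which both the $\alpha_i$ and the $\beta_i$ may be variables (Theorem~\ref{thm:LP}). Two cases are then solved explicitly. For a common $\beta$ and $n$ arbitrary prices, the optimum is the best of at most $k$ explicit allocations (Theorem~\ref{thm:A}). For $d=k$ and arbitrary $\alpha_i$ and $\beta_i$, the capacity is attained by space sharing among ordinary regenerating codes placed on subsets of the nodes, which gives a formula for the minimum cost (Theorem~\ref{thm:B}). In both cases we obtain the whole tradeoff curve (Theorem~\ref{thm:curve}). We also show that the problem becomes NP-hard when the bandwidth depends on both ends of a link (Theorem~\ref{thm:C}).

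Several of our tools come from optimization. Assignment of positional weights is a classical device in scheduling~\cite{Horn}, and our cut problem resembles scheduling with rejection~\cite{Engels}. Dualizing a separation problem to get a small LP is due to Martin~\cite{Martin}, and the rounding in Theorem~\ref{thm:B} is systematic sampling~\cite{Madow}.

Section~\ref{sec:formulation} states the problem. Section~\ref{sec:mincut} simplifies the min-cut constraints and derives the LP. Section~\ref{sec:cost} treats the two explicit cases and the hard one. Section~\ref{sec:curve} gives the tradeoff curves, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}
Let $1\le k\le d<n$ and $[n]=\{1,\ldots,n\}$. We write $t^+=\max\{t,0\}$, denote the indicator vector of $S\subseteq[n]$ by $\one_S$, and abbreviate $\sum_{i\in S}\alpha_i$ to $\alpha(S)$, and likewise for other vectors.

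A file of size $M>0$ is encoded over $n$ nodes. Node $i$ holds $\alpha_i\ge0$ units, at a price of $c_i>0$ per unit. A data collector may contact any $k$ nodes. When a node fails, its newcomer inherits its index and parameters and may contact any $d$ of the other nodes. Helper $i$ sends $\beta_i\ge0$ units. Repair is functional throughout: the new content may differ from the old, provided that every data collector can still recover the file.

The storage cost and the repair cost are
\[
C_S\triangleq\sum_{i=1}^n c_i\alpha_i,\qquad C_R\triangleq\sum_{i=1}^n e_i\beta_i ,
\]
where $e_i>0$ is the download price of node $i$ multiplied by the frequency with which it helps. For example, with $e_i=d/n$ and $\beta_i=\beta$ for all $i$, $C_R$ is the repair-bandwidth $d\beta$.

The \emph{capacity} $K(\balpha,\bbeta)$ is the smallest capacity of a cut between the source and a data collector, over all information flow graphs; these are recalled in the next section. As in~\cite{DGWWR,YSS11,EEHP}, we call $(\balpha,\bbeta)$ \emph{feasible} if $K(\balpha,\bbeta)\ge M$. We study two problems.
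\begin{itemize}
\item[(P1)] Given $\bbeta$, minimize $C_S$ over all $\balpha$ for which $(\balpha,\bbeta)$ is feasible. The minimum is denoted by $C_S^*$.
\item[(P2)] Given a budget $\gamma$, minimize $C_S$ over all feasible $(\balpha,\bbeta)$ with $C_R\le\gamma$.
\end{itemize}
The problem in~\cite{YSS11} is (P1) with two prices and a common~$\beta$. There, nodes of one type must store equal amounts. This does not affect $C_S^*$, because for a common $\beta$ the set of feasible $\balpha$ is convex and invariant under permutations.

\section{Min-Cut Constraints}\label{sec:mincut}
In an information flow graph, each version of node $i$ is an edge $\In_i\to\Out_i$ of capacity $\alpha_i$. The $n$ initial versions form stage~0 and are fed from the source by infinite edges. Each later stage adds one newcomer, whose $\In$ vertex receives an edge from the current $\Out$ vertex of each of its $d$ helpers. A data collector receives infinite edges from the current $\Out$ vertices of $k$ distinct nodes.

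We begin with the formula of Ernvall et al.~\cite[Thm.~8]{EEHP}. We include the proof, which follows~\cite{DGWWR,EEHP}, because Section~\ref{sec:hard} needs the version in which helper $i$ sends $\beta_{ij}$ units to newcomer $j$. Outside this lemma and that section, $\beta_{ij}=\beta_i$.

\begin{lemma}\label{lem:cut}
The capacity is the minimum of
\begin{equation}\label{eq:seq}
\sum_{t=1}^k\min\Big\{\alpha_{f_t},\ \sum_{i\in H_t}\beta_{if_t}\Big\}
\end{equation}
over all sequences $f_1,\ldots,f_k$ of distinct nodes and all sets $H_t$ of $d+1-t$ nodes outside $F_t\triangleq\{f_1,\ldots,f_t\}$.
\end{lemma}
\begin{IEEEproof}
Let $f_1,\ldots,f_k$ fail in this order, repair $f_t$ from $F_{t-1}\cup H_t$, and attach a data collector to the $k$ newcomers. Put on the sink side the collector, the new $\Out$ vertices, and those new $\In$ vertices for which the second term in the minimum is the smaller. This cut has capacity~\eqref{eq:seq}.

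Conversely, take a finite cut in any information flow graph. At least $k$ indices have an $\Out$ vertex on the sink side. For each such index, select its earliest $\Out$ vertex on that side. Order the selected vertices by stage, and let $f_1,\ldots,f_k$ be the indices of the first $k$. Consider the $t$-th one. If its $\In$ vertex is on the source side, an edge of capacity $\alpha_{f_t}$ is cut. Otherwise it belongs to a newcomer, at least $d+1-t$ of whose helpers have indices outside $F_t$. The $\Out$ vertices of these helpers lie in earlier stages, so they are on the source side by the choice of $F_t$, and their edges to the newcomer are cut. No edge is counted for two values of~$t$.
\end{IEEEproof}

Thus $K$ is a minimum of linear forms with nonnegative coefficients. In particular it is nondecreasing, positively homogeneous and superadditive.

The next theorem eliminates the order of failures and the helper sets. For $0\le m\le k$ and $1\le r\le n-m$, define
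\[
w_{m,r}\triangleq\min\{k-m,\ (d+1-m-r)^+\}.
\]
These weights are all zero for $m=k$. For $m<k$, with $\ell=k-m$, they are
\begin{equation}\label{eq:weights}
\underbrace{\ell,\ldots,\ell}_{d-k+1},\ \ell-1,\ \ell-2,\ldots,1,\ \underbrace{0,\ldots,0}_{n-d}.
\end{equation}
With $\pi$ ranging over the permutations of $[n]$, let
\begin{equation}\label{eq:Phi}
\Phi_m\triangleq\min_\pi\Big\{\sum_{t=1}^m\alpha_{\pi(t)}+\sum_{r=1}^{n-m}w_{m,r}\,\beta_{\pi(m+r)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:cap}
For all $\balpha,\bbeta\in\mathbb{R}_+^n$,
\[
K(\balpha,\bbeta)=\min_{0\le m\le k}\Phi_m .
\]
This value can be computed with $O(nk\log n)$ arithmetic operations and comparisons.
\end{theorem}
\begin{IEEEproof}
For a set $A$ of $m\le k$ nodes, let $\eta_1\le\cdots\le\eta_{n-m}$ be the bandwidths of the nodes outside $A$, and put
\begin{equation}\label{eq:PhiA}
\Phi(A)\triangleq\alpha(A)+\sum_{t=m+1}^k(\eta_1+\cdots+\eta_{d+1-t}).
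\end{equation}
The coefficient of $\eta_r$ is $w_{m,r}$, which is nonincreasing in $r$. By the rearrangement inequality, $\Phi_m=\min_{|A|=m}\Phi(A)$.

For $|F|\le k$, let $h(F)$ be the sum of the $d+1-|F|$ smallest bandwidths outside $F$. By Lemma~\ref{lem:cut}, $K$ is the minimum of $\sum_t\min\{\alpha_{f_t},h(F_t)\}$ over all sequences. Given $A$, list the nodes of $A$ first, and continue with the other nodes in order of decreasing bandwidth. For $t>m$, the bandwidths outside $F_t$ are $\eta_1,\ldots,\eta_{n-t}$, so that $h(F_t)=\eta_1+\cdots+\eta_{d+1-t}$. Hence $K\le\Phi(A)$.

For the reverse inequality, note that $h(F\cup\{i\})\le h(F)$ for $i\notin F$. Indeed, from a set attaining $h(F)$ we may delete $i$ if it is present, and any element otherwise. Take a sequence attaining $K$. Let $A$ consist of those $f_t$ with $\alpha_{f_t}\le h(F_t)$, let $m=|A|$, and let $t_1<\cdots<t_{k-m}$ be the other positions. The set $F_{t_j}\cup A$ has exactly $m+j$ elements and contains $A$. Therefore
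\[
h(F_{t_j})\ge h(F_{t_j}\cup A)\ge\eta_1+\cdots+\eta_{d+1-m-j}.
\]
Summing over $j$ gives $K\ge\Phi(A)$.

We turn to the algorithm. The value $\Phi_k$ is the sum of the $k$ smallest $\alpha_i$. Sort the nodes so that $\beta_1\le\cdots\le\beta_n$. Then
\begin{equation}\label{eq:gain}
\alpha([n])-\Phi_m=\max_{i_1<\cdots<i_{n-m}}\sum_r(\alpha_{i_r}-w_{m,r}\beta_{i_r}).
\end{equation}
For $0\le i\le n$ and $1\le\ell\le k$, let $E_\ell(i)$ be the sum of the $d-k+1$ largest values $\alpha_j-\ell\beta_j$ with $j\le i$. Let $G_0(i)$ be the sum of the $n-d$ largest $\alpha_j$ with $j>i$. Either is $-\infty$ if there are too few values. For $1\le s<k$, set $G_s(n)=-\infty$ and
\[
G_s(i-1)=\max\{G_s(i),\ \alpha_i-s\beta_i+G_{s-1}(i)\}.
\]
By induction, $G_s(i)$ is the largest total obtained by placing the weights $s,s-1,\ldots,1$ and $n-d$ zeros, in this order, on nodes after $i$. In view of~\eqref{eq:weights}, the maximum in~\eqref{eq:gain} for $m=k-\ell$ is $\max_i\{E_\ell(i)+G_{\ell-1}(i)\}$. Each of the tables $E_1,\ldots,E_k,G_0$ is filled in one pass with a heap, in $O(n\log n)$ operations. The rest takes $O(nk)$ operations.
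\end{IEEEproof}

As an illustration, take $(n,k,d)=(3,2,2)$, $\balpha=(5,6,7)$ and $\bbeta=(3,4,5)$. The bounds in~\cite[Ex.~7]{EEHP} give $9\le K\le10$. The weights are $(2,1,0)$, $(1,0)$ and $(0)$, so $(\Phi_0,\Phi_1,\Phi_2)=(10,9,11)$ and $K=9$.

Expression~\eqref{eq:Phi} does not assume any ordering of the $\alpha_i$ or the $\beta_i$. This is what allows both to be variables in our main theorem. Let $N_{m,s}$ be the number of indices $r$ with $w_{m,r}=s$.

\begin{theorem}\label{thm:LP}
A pair $\balpha,\bbeta\in\mathbb{R}_+^n$ is feasible if and only if there are real numbers $u_{m,i}$ and $v_{m,s}$ such that
\begin{align}
M&\le\sum_{i=1}^n u_{m,i}-\sum_{s=0}^{k-m}N_{m,s}\,v_{m,s},\label{eq:LP1}\\
u_{m,i}&\le\alpha_i,\label{eq:LP2}\\
u_{m,i}&\le s\beta_i+v_{m,s},\label{eq:LP3}
\end{align}
for $0\le m\le k$, $i\in[n]$ and $0\le s\le k-m$. These are $(k+1)(n(k+4)/2+1)$ inequalities. Hence (P1) and (P2) are linear programs with $O(nk)$ variables and $O(nk^2)$ constraints, and for rational data they are solvable in polynomial time.
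\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:cap}, feasibility means that $\Phi_m\ge M$ for every $m$. Fix $m$ and consider the transportation problem
\begin{align*}
\text{minimize}\quad&\sum_i\Big(\alpha_iy_{i,*}+\sum_{s=0}^{k-m}s\beta_iy_{i,s}\Big)\\
\text{subject to}\quad&y_{i,*}+\sum_sy_{i,s}=1\quad(i\in[n]),\\
&\sum_iy_{i,s}=N_{m,s}\quad(0\le s\le k-m),
\end{align*}
in nonnegative variables. An integral solution gives weight $s$ to exactly $N_{m,s}$ nodes and charges $\alpha_i$ for the remaining $m$ nodes, as in~\eqref{eq:Phi}. The constraint matrix is totally unimodular, so the optimal value is $\Phi_m$. Attach the dual variables $u_{m,i}$ and $-v_{m,s}$ to the two groups of equations. The dual problem maximizes the right side of~\eqref{eq:LP1} subject to~\eqref{eq:LP2} and~\eqref{eq:LP3}. By strong duality, $\Phi_m\ge M$ if and only if \eqref{eq:LP1}--\eqref{eq:LP3} have a solution for this $m$. There are $n(k-m+2)+1$ inequalities for each $m$, and their sum is the stated number.
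\end{IEEEproof}

The coefficients in \eqref{eq:LP1}--\eqref{eq:LP3} are integers of absolute value at most $n$. The algorithm of Tardos~\cite{Tardos} solves an LP in a number of arithmetic operations polynomial in the size of the constraint matrix alone. Thus (P1), and the minimization of $C_S+\lambda C_R$ for a given $\lambda\ge0$, take strongly polynomial time. Linear side constraints, such as limits on disk size or upload bandwidth, can be added to the LP directly.

\section{Storage Cost Minimization}\label{sec:cost}
We examine (P1) in three cases: (A) a common bandwidth, (B) helper-dependent bandwidths with $d=k$, and (C) link-dependent bandwidths. Throughout, $S_z\triangleq\{z+1,\ldots,n\}$.

\subsection{Case A: $\beta_1=\cdots=\beta_n=\beta$}
Label the nodes so that $c_1\ge\cdots\ge c_n$. Following~\cite{YSS11}, let
\[
\theta_m\triangleq\sum_{t=m+1}^k(d+1-t)\beta,
\]
and put $g_m\triangleq M-\theta_m$. By Theorem~\ref{thm:cap}, $\balpha$ is feasible if and only if its $m$ smallest entries sum to at least $g_m$, for $0\le m\le k$. An equivalent condition appears in~\cite{EEHP}. Our aim here is to solve the resulting LP.

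A feasible allocation exists exactly when $\theta_0\ge M$, which we assume. The increments $g_{m+1}-g_m=(d-m)\beta$ are positive and decreasing, so the sequence $g_m$ is increasing and concave, with $g_0\le0<g_k$. Let $\mu$ be the least $m$ with $g_m>0$. For $0\le x<\mu$, define
\begin{gather*}
a_i(x)\triangleq\min\{1,(i-x)^+\},\qquad P(x)\triangleq\sum_{i=1}^nc_ia_i(x),\\
b(x)\triangleq\max_{\mu\le m\le k}\frac{g_m}{m-x}.
\end{gather*}
For $\mu\le m\le k-1$, the line through $(m,g_m)$ and $(m+1,g_{m+1})$ vanishes at
\[
x_m\triangleq m-\frac{g_m}{(d-m)\beta}.
\]
By concavity this line lies on or above every point $(j,g_j)$. It is therefore positive at $\mu$, so $x_m<\mu$, and $b(x_m)=(d-m)\beta$ if $x_m\ge0$. The set
\[
X\triangleq\{0,1,\ldots,\mu-1\}\cup\{x_m:\ \mu\le m<k,\ x_m\ge0\}
\]
has at most $k$ elements and does not depend on the prices.

\begin{theorem}\label{thm:A}
For a common bandwidth with $\theta_0\ge M$, and prices $c_1\ge\cdots\ge c_n>0$,
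\[
C_S^*=\min_{x\in X}\,b(x)P(x).
\]
If $x$ attains this minimum, then $\alpha_i=b(x)a_i(x)$ is optimal. In this allocation the $\lfloor x\rfloor$ most expensive nodes are empty, and all the others, except possibly node $\lfloor x\rfloor+1$, store $b(x)$ units.
\end{theorem}
\begin{IEEEproof}
For $0\le x<\mu$, the $m$ smallest of the numbers $b(x)a_i(x)$ sum to $b(x)(m-x)^+\ge g_m$. So this allocation is feasible, and its cost is $b(x)P(x)$.

Now let $\balpha$ be feasible. Sorting its entries in nondecreasing order preserves feasibility and does not raise the cost, so assume that they are sorted. Let $\sigma_m=\alpha_1+\cdots+\alpha_m$. Interpolate $\sigma$ on $[0,n]$ and $g$ on $[0,k]$ linearly between integers. Then $\sigma$ is convex, $g$ is concave, and $\sigma\ge g$ on $[0,k]$. The region above $\sigma$ and the region below $g$ are convex with disjoint interiors, so a line separates them. The line is not vertical, because both regions extend over $[0,k]$. Its height is at most $\sigma_0=0$ at $0$ and at least $M$ at $k$. It thus has the form $t\mapsto b'(t-x)$ with $b'>0$ and $x\ge0$.

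Since the line lies above $g$, we have $x<\mu$ and $b'\ge b(x)$. Since it lies below $\sigma$, and $\sigma\ge0$, we have $\sigma_m\ge b(x)(m-x)^+$ for all $m\le n$. With $c_{n+1}=0$, summation by parts gives
\begin{align*}
C_S&=\sum_{m=1}^n(c_m-c_{m+1})\sigma_m\\
&\ge b(x)\sum_{m=1}^n(c_m-c_{m+1})(m-x)^+=b(x)P(x).
\end{align*}

It remains to minimize the continuous function $bP$ on $[0,\mu)$. Suppose that two indices $m<m'$ attain $b(x)$. The line $t\mapsto b(x)(t-x)$ lies on or above $g$ on $[m,m']$ and meets it at both ends. By concavity it also meets $g$ at $m+1$, so $x=x_m$. Hence, strictly between consecutive points of $X\cup\{\mu\}$, the maximizing index is unique, and by continuity it is constant. On such an interval $P$ is affine, so $bP$ is a ratio of affine functions and is monotone. Finally, $b(x)P(x)\ge c_ng_\mu/(\mu-x)$ tends to infinity as $x\to\mu$. The minimum is therefore attained in~$X$.
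\end{IEEEproof}

\begin{corollary}\label{cor:uniform}
In the setting of Theorem~\ref{thm:A}, let $m_0$ be the least $m\in\{\mu,\ldots,k\}$ that maximizes $g_m/m$. Equal storage on all nodes is optimal if and only if $m_0c_1\le c_1+\cdots+c_n$.
\end{corollary}
\begin{IEEEproof}
The best equal allocation costs $b(0)P(0)$. For $0\le x<\mu$ we have
\[
b(x)\ge\frac{b(0)}{1-x/m_0},\qquad P(x)\ge P(0)-c_1x,
\]
with equality in both for small $x$. Hence $x=0$ minimizes $bP$ if and only if $c_1\le P(0)/m_0$.
\end{IEEEproof}

The condition holds whenever $k$ nodes share the highest price, so Corollary~\ref{cor:uniform} contains \cite[Thm.~3]{YSS11}.

For an example, take the parameters $n=10$, $k=6$, $d=8$, $M=66$ and $\beta=3.3$ used in~\cite{YSS11}, but with three prices: $c_1=10$, $c_2=5$ and $c_3=\cdots=c_{10}=1$. Then $\mu=2$, and the candidates are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
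$x$&$0$&$3/4$&$1$&$7/5$&$5/3$\\\hline
$b(x)$&11.22&13.2&14.3&16.5&19.8\\
$b(x)P(x)$&258.06&204.6&185.9&181.5&191.4
\end{tabular}
\end{center}
An optimal allocation is $(0,\,9.9,\,16.5,\ldots,16.5)$.

\subsection{Case B: Arbitrary $\beta_i$ and $d=k$}
We first introduce some building blocks, for any $d\ge k$. Let $S$ omit $z\le k-1$ nodes, and let $s$ be an integer with $d-k+1\le s\le d-z$. The \emph{basic design} $(S,s)$ is the pair $(\balpha,\bbeta)=(s\one_S,\one_S)$. It corresponds to an ordinary regenerating code on $S$ with parameters $(n-z,k-z,d-z)$. Its \emph{size} is
\[
B(z,s)\triangleq\sum_{t=z+1}^k\min\{s,\ d+1-t\}.
\]
Its capacity is at least its size. To see this, note that at least $k-z$ of the nodes $f_t$ in~\eqref{eq:seq} are in $S$. If $f_t$ is the $j$-th of them, then $F_t$ contains $t-j$ omitted nodes, so $H_t$ contains at least $(d+1-t)-(z-t+j)=d+1-z-j$ nodes of $S$.

A \emph{mixture} is a linear combination of basic designs with nonnegative coefficients, and its size is the same combination of their sizes. It \emph{fits} in $(\balpha,\bbeta)$ if it is at most $(\balpha,\bbeta)$ in every coordinate. By the properties of $K$ noted after Lemma~\ref{lem:cut}, a mixture that fits in $(\balpha,\bbeta)$ has size at most $K(\balpha,\bbeta)$.

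In the rest of this subsection, label the nodes so that $\beta_1\le\cdots\le\beta_n$, and put $\delta_z=\beta_{z+1}-\beta_z$, with $\beta_0=0$. For $z\le j\le k-1$, let $P_{z,j}$ be the sum of the $n-j$ smallest prices in $S_z$.

\begin{theorem}\label{thm:B}
Let $d=k$. For all $\balpha,\bbeta\in\mathbb{R}_+^n$, some mixture of size $K(\balpha,\bbeta)$ fits in $(\balpha,\bbeta)$. Moreover, if (P1) is feasible, then
\begin{equation}\label{eq:B}
C_S^*=\max_{\lambda\ge0}\Big\{\lambda M-\sum_{z=0}^{k-1}\delta_zV_z(\lambda)\Big\},
\end{equation}
where
\[
V_z(\lambda)\triangleq\max_{z\le j<k,\ 1\le s\le k-j}\big(\lambda B(j,s)-sP_{z,j}\big)^+ .
\]
\end{theorem}
\begin{IEEEproof}
For real $t$ and $s=0,1,\ldots,k$, define
\[
\psi(t)=\sum_{j=1}^k(t-n+j)^+,\quad L_s(t)=\!\!\sum_{j=k-s+1}^k\!\!(t-n+j).
\]
Then $\psi=\max_sL_s$, and $\psi$ is affine between consecutive integers. Also $L_s(t)=L_s(0)+st$, and for $1\le s\le k-z$,
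\begin{equation}\label{eq:LB}
L_s(n-z)=s(k-z)-\tfrac12s(s-1)=B(z,s).
\end{equation}

\emph{Step 1: the capacity as a convex minimum.} We have $\bbeta=\sum_{z=0}^{n-1}\delta_z\one_{S_z}$. Let $|A|=m\le k$. Among the first $p$ nodes outside $A$, exactly $(|S_z\setminus A|-n+m+p)^+$ lie in $S_z$. The sum of these numbers over $p=1,\ldots,k-m$ is $\psi(|S_z\setminus A|)$, because the terms with $j\le m$ in $\psi$ vanish. This value is zero for $z\ge k$. Thus~\eqref{eq:PhiA} becomes
\[
\Phi(A)=\alpha(A)+\sum_{z<k}\delta_z\psi(|S_z\setminus A|).
\]
For $|A|>k$ the right side equals $\alpha(A)\ge\Phi_k$. It follows that $K$ is the minimum over $\xi\in\{0,1\}^n$ of
\[
\Psi(\xi)=\sum_i\alpha_i(1-\xi_i)+\sum_{z<k}\delta_z\psi(\xi(S_z)).
\]
The minimum over $[0,1]^n$ is the same. Indeed, given $\xi\in[0,1]^n$, draw $U$ uniformly from $[0,1)$ and put
\[
\hat\xi_i=\lfloor\xi(S_{i-1})+U\rfloor-\lfloor\xi(S_i)+U\rfloor\in\{0,1\}.
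\]
Then $\hat\xi_i$ has mean $\xi_i$. Also $\hat\xi(S_z)=\lfloor\xi(S_z)+U\rfloor$ has mean $\xi(S_z)$ and equals either its floor or its ceiling. Hence $\Psi(\hat\xi)$ has mean $\Psi(\xi)$, and so $\Psi(\xi)\ge K$.

\emph{Step 2: duality.} Write $\psi(\xi(S_z))$ as the maximum of $\sum_sp_{z,s}L_s(\xi(S_z))$ over probability vectors $(p_{z,0},\ldots,p_{z,k})$. The resulting expression is affine in $\xi$ and in $p$, so the minimax theorem lets us exchange the minimum and the maximum. For a maximizing $p$, minimization over each $\xi_i$ gives
\begin{equation}\label{eq:minimax}
K=\sum_i\min\{\alpha_i,Y_i\}+\sum_{z<k}\sum_s\delta_zp_{z,s}L_s(0),
\end{equation}
where $Y_i=\sum_{z<k:\,i\in S_z}\sum_s\delta_zp_{z,s}\,s$.

\emph{Step 3: the mixture.} Choose $\rho_i\in[0,1]$ with $\rho_iY_i=\min\{\alpha_i,Y_i\}$. Let $\nu$ be the law of a random subset of $[n]$ that contains each $i$ independently with probability $\rho_i$. For every $z<k$, $0\le s\le k$ and $R\subseteq[n]$, take the pair $(s\one_S,\one_S)$ with $S=S_z\cap R$, with coefficient $\delta_zp_{z,s}\nu(R)$. In total, node $i$ stores $\rho_iY_i\le\alpha_i$ units and sends at most $\sum_{z<i}\delta_z=\beta_i$ units. By~\eqref{eq:minimax}, the same combination of the numbers $L_s(|S|)$ equals $K$.

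Discard the pairs with $s=0$ or $|S|\le n-k$, for which $L_s(|S|)\le0$. If a remaining pair has $s>|S|-n+k$, lower $s$ to this value; only nonpositive terms of $L_s(|S|)$ are removed. By~\eqref{eq:LB}, we are left with a mixture that fits in $(\balpha,\bbeta)$ and has size at least $K$, hence exactly $K$.

\emph{Step 4: the cost.} This mixture consists of $k$ layers. Layer $z$ uses only subsets of $S_z$, and its coefficients sum to at most $\delta_z$. Conversely, every mixture with this layered form respects the bandwidths $\bbeta$. In layer $z$, a set of $n-j$ nodes has total price at least $P_{z,j}$, with equality for the cheapest set. Therefore $C_S^*$ is the minimum of $\sum y_{z,j,s}\,sP_{z,j}$ over $y\ge0$, subject to
\[
\sum_{j,s}y_{z,j,s}\le\delta_z\ \ (0\le z<k),\qquad\sum_{z,j,s}y_{z,j,s}B(j,s)\ge M.
\]
Dualizing the last constraint with multiplier $\lambda$ gives~\eqref{eq:B}.
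\end{IEEEproof}

\subsection{Case C: Link-Dependent Bandwidths}\label{sec:hard}
Suppose now that helper $i$ sends $\beta_{ij}$ units to newcomer $j$. Unless $\mathrm{P}=\mathrm{NP}$, the polynomial-time conclusions of Theorems~\ref{thm:cap} and~\ref{thm:LP} do not extend to this model.

\begin{theorem}\label{thm:C}
Let $k=d=n-1$ and $\beta_{ij}=\beta_{ji}$.
\begin{itemize}
\item[(i)] Computing $C_S^*$ is NP-hard, even if $M=1$, all prices are $1$, and every $\beta_{ij}$ is $0$ or $1$.
\item[(ii)] Computing the capacity is NP-hard, even if $\beta_{ij}=2q_iq_j$ for positive integers $q_i$ given in binary.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
In Lemma~\ref{lem:cut}, $H_t$ must be the complement of $F_t$. Append the remaining node as $f_n$, with $H_n$ empty; its term is zero. We claim that
\begin{equation}\label{eq:graph}
K=\min_{T\subseteq[n]}\Big\{\alpha([n]\setminus T)+\sum_{i,j\in T,\ i<j}\beta_{ij}\Big\}.
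\end{equation}
Listing the nodes of $T$ last shows that $K$ is at most the right side. Conversely, given a sequence, let $T$ consist of the nodes at which the second term in~\eqref{eq:seq} attains the minimum. Every pair in $T$ is then counted at its earlier node, which proves the claim.

(i) Let $(\beta_{ij})$ be the adjacency matrix of a graph with at least one edge. Let $W=\alpha([n])$, and let $J$ be the largest value of $\alpha(T)$ over independent sets $T$. By~\eqref{eq:graph}, $\balpha$ is feasible if and only if $W-J\ge1$. By LP duality, the maximum of $W/J$ over nonzero $\balpha\ge0$ is the fractional chromatic number $\chi_f\ge2$ of the graph. Scaling $\balpha$ gives $C_S^*=\chi_f/(\chi_f-1)$. Thus $C_S^*$ determines $\chi_f$, whose computation is NP-hard~\cite{GLS,LY}.

(ii) Let $Q=q([n])$ and $\alpha_i=q_i(Q-q_i)$. The expression in braces in~\eqref{eq:graph} equals
\[
(q(T)-Q/2)^2+\tfrac34Q^2-\textstyle\sum_iq_i^2.
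\]
So $K$ reveals whether some $T$ has $q(T)=Q/2$. This is the NP-complete partition problem~\cite{Karp}.
\end{IEEEproof}

\section{Tradeoff between Storage Cost and Repair Cost}\label{sec:curve}
For helper-dependent bandwidths, Theorem~\ref{thm:LP} gives any point of the tradeoff curve in polynomial time. In Cases A and B the whole curve can be written down. By the \emph{region generated} by finitely many points of the plane, we mean their convex hull plus $\mathbb{R}_+^2$.

\begin{theorem}\label{thm:curve}
(i) Suppose that all helpers send the same amount $\beta$, and that $c_1\ge\cdots\ge c_n$. The set of pairs $(\beta,C)$ for which some feasible allocation has $C_S\le C$ is the region generated by the $k(k+1)/2$ points
\[
\frac{M}{B(z,s)}\big(1,\ s\,c(S_z)\big),\quad 0\le z<k,\ \ d-k<s\le d-z.
\]

(ii) Suppose that $d=k$ and that the $\beta_i$ can be chosen freely. The set of pairs $(\gamma,C)$ for which some feasible $(\balpha,\bbeta)$ has $C_R\le\gamma$ and $C_S\le C$ is the region generated by the points
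\[
\frac{M}{B(n-|S|,s)}\big(e(S),\ s\,c(S)\big),
\]
where $(S,s)$ ranges over the basic designs. This region has $O(kn^2)$ corners. For $\lambda\ge0$,
\begin{equation}\label{eq:joint}
\min\,(C_S+\lambda C_R)=M\min_{\substack{0\le z<k\\1\le s\le k-z}}\frac{D_{z,s}(\lambda)}{B(z,s)},
\end{equation}
where $D_{z,s}(\lambda)$ is the sum of the $n-z$ smallest of the numbers $sc_i+\lambda e_i$.

In both cases, each Pareto-optimal point is attained by a mixture of at most two basic designs.
\end{theorem}
\begin{IEEEproof}
Each listed point is attained by a basic design scaled to size $M$; in (i), the omitted nodes leave their bandwidth unused. The attainable set is convex and closed upwards, so it contains the generated region. Next, if a mixture has size $M$, with coefficient $y_j$ on a design of size $B_j$, then it is the convex combination of the scaled designs with coefficients $y_jB_j/M$. For the converse it is therefore enough to fit a mixture of size at least $M$, made of the listed designs, in an optimal solution.

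(i) Take an optimal $x\in X$ from Theorem~\ref{thm:A}, and let $b=b(x)$. Suppose first that $x$ is an integer $z$. Then $\balpha=b\one_{S_z}$, and
\[
\sum_{t=z+1}^k\!\min\{b,(d+1-t)\beta\}=\!\min_{z\le m\le k}\{b(m-z)+\theta_m\},
\]
which is at least $M$. The left side does not change if we lower $b$ to $(d-z)\beta$ when it exceeds that value, or lower $\beta$ to $b/(d-k+1)$ when it exceeds that value. We may thus assume $d-k+1\le b/\beta\le d-z$. The left side is linear in $(b,\beta)$ on each cone $s\beta\le b\le(s+1)\beta$ with $s$ an integer, and it equals $B(z,s)$ at $(s,1)$. Hence $(b\one_{S_z},\beta\one_{S_z})$ is a mixture of size at least $M$.

Otherwise $x=x_m$ and $b=(d-m)\beta$. Let $z=\lfloor x\rfloor$, so that $z+1\le\mu\le m<k$. Give the designs $(S_z,d-m)$ and $(S_{z+1},d-m)$ the coefficients $(z+1-x)\beta$ and $(x-z)\beta$. These sum to $\beta$, and node $i$ stores $b\,a_i(x)$ units. Since $\beta B(j,d-m)=b(m-j)+\theta_m$ for $j\le m$, the size is $b(m-x)+\theta_m=M$.

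(ii) Theorem~\ref{thm:B} supplies the mixture. Minimizing $C_S+\lambda C_R$ over the listed points gives~\eqref{eq:joint}. Every corner is the unique minimizer for some $\lambda>0$, so it comes from some $s$ and from a set $S$ that is an initial segment of the nodes sorted by $sc_i+\lambda e_i$. Fix $s$. As $\lambda$ increases, this order changes by at most $\binom n2$ adjacent transpositions, and each of them alters one initial segment. Hence there are at most $k\big(k+\binom n2\big)$ corners.

Finally, a Pareto-optimal point of a planar polyhedron of this form is a corner or lies on a segment between two corners.
\end{IEEEproof}

Theorem~\ref{thm:curve} also bears on the question, raised at the end of~\cite{YSS11}, of whether the field size can be kept bounded. Wu~\cite{Wu} proves that a homogeneous system with integer parameters satisfying the cut-set bound has a linear functional-repair code for arbitrarily many repairs, over every field larger than a threshold that depends only on those parameters. This applies to each basic design. After splitting the file into sufficiently many packets, a mixture with rational coefficients is a collection of such codes run side by side. Thus, for rational data, every rational point on either curve is attained over a fixed finite field. Equal storage within each type, as required in~\cite{YSS11}, is obtained by averaging over the permutations that preserve types.

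The hypothesis $d=k$ cannot be dropped from Theorem~\ref{thm:B} or Theorem~\ref{thm:curve}(ii). Let $(n,k,d)=(5,2,4)$ and $M=8$, with storage prices $(4,4,4,1,1)$ and $(e_i)=(10,10,10,4,4)$. The weights for $m=0$ and $m=1$ are $(2,2,2,1,0)$ and $(1,1,1,0)$. Put $\tau=\beta_1+\beta_2+\beta_3$. By Theorem~\ref{thm:cap}, a feasible pair satisfies
\begin{align*}
2\tau+\beta_j&\ge8,&\alpha_i+\tau-\beta_i+\beta_j&\ge8,\\
\alpha_j+\tau&\ge8,&\alpha_i+\alpha_{i'}&\ge8,
\end{align*}
for distinct $i,i'\in\{1,2,3\}$ and $j\in\{4,5\}$. These $13$ inequalities add up to $C_S+C_R\ge104$. They are all tight only at
\[
\balpha=(4,4,4,5,5),\qquad\bbeta=(1,1,1,2,2).
\]
This pair has $\Phi_0=\Phi_1=\Phi_2=8$, so it is the unique minimizer of $C_S+C_R$. It is not a multiple of a basic design. Hence every basic design scaled to size $8$ costs more than $104$, and so does every mixture of size $8$.

\section{Conclusion}\label{sec:conclusion}
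Under functional repair with helper-dependent bandwidths, the minimization of storage cost is a linear program of polynomial size for any number of node types, and the capacity can be computed in $O(nk\log n)$ operations. When the bandwidths are equal, or when $d=k$, the optimum has an explicit form and is attained by space sharing among ordinary regenerating codes. With link-dependent bandwidths the problem is NP-hard.

For $d>k$ with unequal bandwidths we have a linear program but no closed form, and the last example shows that further building blocks would be needed for one. We have not treated exact repair. In view of the recent determination of the homogeneous exact-repair tradeoff for $d=k$~\cite{Tian}, it is natural to ask how much space sharing over subsets can lose in that setting.

\begin{thebibliography}{99}
\bibitem{DGWWR} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.
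\bibitem{Wu} Y.~Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~28, no.~2, 2010.
\bibitem{AKG} S.~Akhlaghi, A.~Kiani, and M.~R. Ghanavati, ``Cost-bandwidth tradeoff in distributed storage systems,'' \emph{Computer Communications}, vol.~33, 2010, arXiv:1004.0785.
\bibitem{PGYP} J.~Pernas, B.~Gast\'on, C.~Yuen, and J.~Pujol, ``Non-homogeneous two-rack model for distributed storage systems,'' arXiv:1307.8201, 2013.
\bibitem{WWLS} J.~Wang, T.~Wang, Y.~Luo, and K.~W. Shum, ``Capacity of distributed storage systems with clusters and separate nodes,'' arXiv:1901.03000, 2019.
\bibitem{YSS11} Q.~Yu, K.~W. Shum, and C.~W. Sung, ``Minimization of storage cost in distributed storage systems with repair consideration,'' arXiv:1107.5645, 2011.
\bibitem{EEHP} T.~Ernvall, S.~El~Rouayheb, C.~Hollanti, and H.~V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~12, 2013. Numbering as in arXiv:1211.0415.
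\bibitem{YSS15} Q.~Yu, K.~W. Shum, and C.~W. Sung, ``Tradeoff between storage cost and repair cost in heterogeneous distributed storage systems,'' \emph{Trans. Emerging Telecommun. Technol.}, vol.~26, 2015.
\bibitem{BG} K.~G. Benerjee and M.~K. Gupta, ``Tradeoff for heterogeneous distributed storage systems between storage and repair cost,'' arXiv:1503.02276, 2015.
\bibitem{Horn} W.~A. Horn, ``Minimizing average flow time with parallel machines,'' \emph{Oper. Res.}, vol.~21, no.~3, 1973.
\bibitem{Engels} D.~W. Engels, D.~R. Karger, S.~G. Kolliopoulos, S.~Sengupta, R.~N. Uma, and J.~Wein, ``Techniques for scheduling with rejection,'' \emph{J. Algorithms}, vol.~49, no.~1, 2003.
\bibitem{Martin} R.~K. Martin, ``Using separation algorithms to generate mixed integer model reformulations,'' \emph{Oper. Res. Lett.}, vol.~10, no.~3, 1991.
\bibitem{Madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, no.~3, 1949.
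\bibitem{Tardos} \'E.~Tardos, ``A strongly polynomial algorithm to solve combinatorial linear programs,'' \emph{Oper. Res.}, vol.~34, no.~2, 1986.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, ``The ellipsoid method and its consequences in combinatorial optimization,'' \emph{Combinatorica}, vol.~1, no.~2, 1981.
\bibitem{LY} C.~Lund and M.~Yannakakis, ``On the hardness of approximating minimization problems,'' \emph{J. ACM}, vol.~41, no.~5, 1994.
\bibitem{Karp} R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972.
\bibitem{Tian} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189, 2026.
\end{thebibliography}

\end{document}
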